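\documentclass[letterpaper]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newcommand{\Pb}{\mathrm{P}}

\begin{document}

\begin{center}
{\Large \bf On a product formula for the life-table adjustment\\ in the analysis of cancer registry data}

\vspace{3mm}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Analyses of cancer registry data take non-cancer mortality from a life table, although the life table also counts cancer patients and cancer deaths.
Komukai, Hattori and Rachet (2023) adjusted for them by solving an integral equation recursively, and showed that the resulting estimator of non-cancer survival is consistent at whole years of follow-up.
We give a simpler proof.
The unknown non-cancer survival cancels from the ratio of the survival of new patients to that of undiagnosed subjects.
As a result, the estimand and the estimator are given by the same explicit finite product, and consistency follows by continuity.
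The integral equation is not needed, nor are two of the original independence assumptions.
We keep the other conditions of the original proof: independent causes of death and censoring, agreement between the registry and the life table, diagnoses dated in whole years, an exact prevalence formula, log-linear survival beyond follow-up, and nonzero denominators.
One of these conditions ignores that prevalent patients have survived to the date of the life table.
When it is amended, one factor has to be deleted from the estimator, and the same proof applies.
\end{abstract}

\section{Introduction}
Cancer registries seldom have dependable records of the cause of death.
Survival from cancer is therefore estimated by comparing the mortality of patients with the mortality they would have from other causes.
For instance, the estimator of net survival of Perme, Stare and Est\`eve (2012) takes the non-cancer survival function $S_P$ as an input.
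This function is usually read from a life table for the general population, in which some people have cancer and die of it.

Ederer, Axtell and Cutler (1961) regarded the resulting error as negligible.
Talb\"ack and Dickman (2011) and Ellison (2014) assessed it with extra information on cancer patients or cancer deaths in the population.
Komukai, Hattori and Rachet (2023), hereafter KHR, gave an adjustment that uses only the registry, the life table and incidence rates.
Their main theoretical result is that the adjusted estimator $\hat S_P$ is consistent at whole years of follow-up, under conditions recalled in Section 3.1.
Their proof, the only one we know of, starts from two convolution formulas and an integral equation for $S_P$.
It then treats the distributions of the times to and from diagnosis, and passes limits through a triangular system of equations, one year at a time.

In this paper, we prove the same theorem for the same estimator without the integral equation.
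We compare a newly diagnosed patient with an undiagnosed subject of the same age.
Both survival probabilities contain the factor $S_P$, so their ratio does not.
Conditioning on the first year then expresses $S_P$ as an explicit product.
The same calculation shows that $\hat S_P$ is this product evaluated at the estimates.
Conditioning on the first step is the classical way to obtain a backward equation, and solving such equations by products is also standard (Gill and Johansen, 1990).
Relations between incidence, prevalence and mortality are well known in the illness-death model (Keiding, 1991; Brinks, T\"onnies and Hoyer, 2019).
The model and the estimator studied here are due to KHR.
What we add is the cancellation and the closed form it yields.

Section 2 recalls the data and the estimator.
Section 3.1 lists the assumptions, and Section 3.2 gives the theorem and the product formula.
Sections 3.3 and 3.4 contain two complements, on prevalent patients and on continuous time, and Section 4 compares the two proofs.
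Appendixes A and B complete the proof of the theorem, and Appendix C proves the complements.

\section{Adjusted estimation of the non-cancer survival}
The adjustment only combines covariate values on one diagonal of the Lexis diagram.
We may therefore fix the year of birth and the time-invariant covariates, and identify a covariate value with the age $x=0,1,2,\dots$.

\subsection{Cancer registry data}
For a patient, let $Z_D$ be the age at diagnosis.
Let $T_E$ and $T_P$ be the potential times from diagnosis to death from cancer and from other causes, both positive and continuously distributed.
Put $T_O=\min(T_E,T_P)$.
Their survival functions given $Z_D=x$ are $S_E(u|x)$, $S_P(u|x)$ and $S_O(u|x)$.
For each age $x$, the registry contains $n_x$ independent observations of $T_O$, right-censored by a time $C$.

Up to the end of follow-up $\tau_x$, let $\hat S_O(u|x)$ be the Kaplan-Meier estimator.
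For $u>\tau_x$, let $-\log \hat S_O(u|x)$ be the least-squares line fitted to the values of $-\log\hat S_O(\cdot|x)$ at $H\ge2$ fixed distinct points of $[0,\tau_x]$.

\subsection{Life table and incidence rate}
Let $\Pb_x$ denote probability for a member of the general population of age $x$.
Let $X=1$ if this subject has already been diagnosed and $X=0$ otherwise, and write $\Pb_x^0=\Pb_x(\,\cdot\,|X=0)$.
As in KHR, $T_{A\to B}$ is the time from $A$ to $B$.
Here $L$ is the date of the life table, $D$ is diagnosis, and $E$, $P$ and $O$ are death from cancer, from other causes and from any cause.
If $X=1$, then $T_{D\to O}=T_{D\to L}+T_{L\to O}$.
If $X=0$, then $T_{L\to E}=T_{L\to D}+T_{D\to E}$ and $T_{L\to O}=\min(T_{L\to E},T_{L\to P})$.

The life-table survival and the annual incidence rate,
\[
S_L(u|x)=\Pb_x(T_{L\to O}>u),\qquad i_x=\Pb_x^0(T_{L\to D}\le1),
\]
are taken as known. The following quantities are unknown:
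\[
\alpha_x=\Pb_x(X=1),\quad G(u|x)=\Pb_x^0(T_{L\to O}>u),\quad R(u|x)=\Pb_x^0(T_{L\to E}>u).
\]
They are the prevalence, and the overall and net survival of undiagnosed subjects.

\subsection{Recursive estimator}
KHR first remove the prevalent patients from the life table. Starting from $\hat\alpha_0=0$, set
\begin{gather}
\hat w_{x,s}=\hat S_O(s|x-s)\,i_{x-s}\,(1-\hat\alpha_{x-s}),\qquad \hat\alpha_x=\sum_{s=1}^x\hat w_{x,s},\label{alpha}\\
\hat G(u|x)=\frac{S_L(u|x)-\sum_{s=1}^x\hat w_{x,s}\,\hat S_O(u+s|x-s)}{1-\hat\alpha_x}.\label{G}
\end{gather}
They then adjust for future diagnoses by the following recursion in $u=1,2,\dots$:
\begin{equation}
\begin{gathered}
\hat R(u|x)=1-\sum_{m=1}^{u-1}f_m(x)\{1-\hat S_E(u-m|x+m)\},\\
\hat S_P(u|x)=\frac{\hat G(u|x)}{\hat R(u|x)},\qquad
\hat S_E(u|x)=\frac{\hat S_O(u|x)}{\hat S_P(u|x)},
\end{gathered}\label{rec}
\end{equation}
where $f_m(x)=i_{x+m-1}\prod_{j=0}^{m-2}(1-i_{x+j})$.

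This is the estimator of their Section 4.4 in shorter notation.
Their $\hat r$ is $\hat R$, and their $\Delta\hat F_m$ is $f_m(x)$.
Their $\hat F_{D\to L}$ has masses $\hat w_{x,s}/\hat\alpha_x$, so the sum in (\ref{G}) is $\hat\alpha_x$ times their estimated survival of prevalent patients.

\section{Product formula and consistency}
\subsection{Assumptions}
Fix an age $a$ and an integer $t\ge1$. The estimand is $S_P(t|a)$.
We use six of the eight assumptions listed by KHR and keep their labels.
\begin{description}
\item[(A-1)] $T_E\perp T_P\,|\,Z_D$.
\item[(A-2)] $C\perp\{T_E,T_P,Z_D\}$.
\item[(B-1)] $T_{L\to E}$ and $T_{L\to P}$ are independent under $\Pb_x^0$.
\item[(C-1)] $\Pb_x^0(T_{D\to E}>u\,|\,T_{L\to D}=s)=S_E(u|x+s)$.
\item[(C-2)] $\Pb_x^0(T_{L\to P}>u)=S_P(u|x)$.
\item[(C-3)] $\Pb_x(T_{D\to O}>u\,|\,X=1,\,T_{D\to L}=s)=S_O(u|x-s)$.
\end{description}
Given $x$, the date of diagnosis and the covariates at diagnosis determine each other.
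We have written (C-1) and (C-3) in terms of the date, which is how they are applied in Appendix A of KHR.
Their proof also uses the following conditions, to which they give no labels.
\begin{description}
\item[(D-1)] $T_{L\to D}$ takes values in $\{1,2,\dots,\infty\}$. The law of $T_{L\to D}-1$ under $\Pb_x^0(\,\cdot\,|T_{L\to D}>1)$ is the law of $T_{L\to D}$ under $\Pb_{x+1}^0$.
\item[(D-2)] On $\{X=1\}$, $T_{D\to L}$ takes values in $\{1,\dots,x\}$, and $\Pb_x(X=1,\,T_{D\to L}=s)$ equals $w_{x,s}=S_O(s|x-s)\,i_{x-s}(1-\alpha_{x-s})$.
\item[(D-3)] For each $x<a+t$, we have $n_x\to\infty$ and $\Pr\{\min(T_O,C)\ge\tau_x\,|\,Z_D=x\}>0$. The function $-\log S_O(\cdot|x)$ agrees with one straight line at the $H$ fitting points and beyond $\tau_x$.
\item[(D-4)] $\alpha_{a+k}<1$ and $G(t-k|a+k)>0$ for $k=0,\dots,t-1$.
\end{description}
KHR use the first part of (D-1) in their Section 4.4, where the integral becomes a sum, and the second part in their Appendix B.3.
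Condition (D-2) is the exactness of their prevalence approximations, which they suppose at the start of their Appendix D.
Condition (D-3) comes from their Appendixes C and D.
Condition (D-4) says that the quantities by which they divide, namely $1-\alpha$, $S_P$ and $R$, are nonzero; see (\ref{fac}) below.

\subsection{Product formula for $S_P(t|a)$}
For $k=0,\dots,t-1$, let a subscript $k$ on a survival function or its estimator denote its value at $(t-k|a+k)$.
For example, $G_k=G(t-k|a+k)$ and $S_{O,k}=S_O(t-k|a+k)$.
All these values refer to survival up to the same age $a+t$.
For $k=1,\dots,t-1$, put
\[
\phi_k=1-i_{a+k-1}+i_{a+k-1}\frac{S_{O,k}}{G_k},\qquad
\hat\phi_k=1-i_{a+k-1}+i_{a+k-1}\frac{\hat S_{O,k}}{\hat G_k}.
\]

\begin{theorem}
Assume {\rm (A-1)}, {\rm (A-2)}, {\rm (B-1)}, {\rm (C-1)} to {\rm (C-3)}, and {\rm (D-1)} to {\rm (D-4)}. Then
\begin{equation}
S_P(t|a)=\frac{G(t|a)}{\phi_1\cdots\phi_{t-1}}.\label{prod}
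\end{equation}
With probability tending to one, $\hat S_P(t|a)$ is well defined and
\begin{equation}
\hat S_P(t|a)=\frac{\hat G(t|a)}{\hat\phi_1\cdots\hat\phi_{t-1}}.\label{prodhat}
\end{equation}
Moreover, $\hat S_P(t|a)$ converges in probability to $S_P(t|a)$.
\end{theorem}

The last assertion is the theorem of KHR.
The proof rests on the following relations, which are checked in Appendix A:
\begin{gather}
G_k=S_{P,k}R_k,\qquad S_{O,k}=S_{P,k}S_{E,k},\label{fac}\\
R_{k-1}=(1-i_{a+k-1})R_k+i_{a+k-1}S_{E,k}\quad(1\le k<t),\qquad R_{t-1}=1.\label{step}
\end{gather}
Cancelling $S_{P,k}$ in (\ref{fac}) gives $S_{E,k}=R_kS_{O,k}/G_k$. Hence (\ref{step}) reads
\begin{equation}
R_{k-1}=\phi_kR_k.\label{tel}
\end{equation}
Thus $R_0=\phi_1\cdots\phi_{t-1}$.
Since $R_0\ge G_0>0$, the nonnegative factors $\phi_k$ are all positive, and $S_{P,0}=G_0/R_0$ is (\ref{prod}).

Appendix A also shows that the estimators satisfy (\ref{fac}) and (\ref{step}), which gives (\ref{prodhat}) in the same way.
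The limit is taken in Appendix B.

\subsection{Survival of prevalent patients}
Assumption (C-3) is more restrictive than it looks.
If the subjects in the life table are alive at its date, then the left-hand side of (C-3) equals one at $u=s$.
This forces $S_O(s|x-s)=1$ whenever $w_{x,s}>0$.
To say that prevalent patients resemble registry patients, one should condition on their having survived so far:
\begin{description}
\item[(C-3$'$)] $\Pb_x(T_{L\to O}>u\,|\,X=1,\,T_{D\to L}=s)=S_O(u+s|x-s)/S_O(s|x-s)$ for $u\ge0$.
\end{description}

\begin{theorem}
Replace {\rm (C-3)} by {\rm (C-3$'$)} and keep the other assumptions of Theorem 1.
Then its conclusions hold if $\hat w_{x,s}$ is replaced by $i_{x-s}(1-\hat\alpha_{x-s})$ in {\rm (\ref{G})}, with {\rm (\ref{alpha})} unchanged.
Without this replacement, $\hat S_P(1|a)-S_P(1|a)$ converges in probability to
\begin{equation}
\frac1{1-\alpha_a}\sum_{s=1}^a i_{a-s}(1-\alpha_{a-s})\{1-S_O(s|a-s)\}\,S_O(1+s|a-s).\label{bias}
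\end{equation}
\end{theorem}

For example, if $a=1$, $0<i_0<1$ and $S_O(u|0)=q^u$ with $0<q<1$, then (\ref{bias}) equals $i_0q^2(1-q)/(1-i_0q)>0$.
The replacement is therefore needed under (C-3$'$).

\subsection{Diagnosis in continuous time}
The same cancellation solves the integral equation of KHR itself.
Let ages be real numbers.
Assume only (A-1), (B-1), (C-1) and (C-2), and that $G(t-s|a+s)>0$ for $0\le s\le t$.
With $F_x(s)=\Pb_x^0(T_{L\to D}\le s)$, their equation is
\begin{equation}
\frac{G(t|a)}{S_P(t|a)}=1-\int_0^t\left\{1-\frac{S_O(t-s|a+s)}{S_P(t-s|a+s)}\right\}dF_a(s).\label{int}
\end{equation}
If diagnosis has a locally integrable intensity $\lambda_D$, so that $1-F_x(s)=\exp\{-\int_x^{x+s}\lambda_D(v)dv\}$ for all $x$ and $s$, then
\begin{equation}
S_P(t|a)=G(t|a)\exp\left[\int_0^t\lambda_D(a+s)\left\{1-\frac{S_O(t-s|a+s)}{G(t-s|a+s)}\right\}ds\right].\label{cont}
\end{equation}
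Both identities are derived in Appendix C. Neither is used for Theorems 1 and 2.

\section{Discussion}
The present proof shares three ingredients with that of KHR: the consistency of $\hat S_O$, the division of the population by $X$, and the factorizations (\ref{fac}).
It dispenses with the convolution formulas, the integral equation and the derivation of the law of $T_{L\to D}$.
It also dispenses with the convergence of the estimated law of $T_{D\to L}$ and of integrals against it.
Since no value of $\hat S_P$ appears on the right of (\ref{prodhat}), limits need not be carried from one year of follow-up to the next.

We have not used assumptions (B-2) and (B-3) of KHR.
These require $T_{L\to D}$ to be independent of $T_{D\to E}$ among undiagnosed subjects, and $T_{D\to L}$ to be independent of $T_{L\to O}$ among patients.
Together with (C-1), the first would prevent cancer survival from varying with the age at diagnosis within a cohort.

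Like KHR, we assume that the annual approximations (D-1) and (D-2) are exact.
The restriction to whole years cannot simply be dropped for this estimator.
Indeed $\hat S_P(1|a)=\hat G(1|a)$, whereas $G(1|a)<S_P(1|a)$ if an undiagnosed subject can die of cancer within a year.
Formula (\ref{cont}) suggests an estimator for that situation, which we have not studied.

\appendix
\section*{Appendix}
\section*{A: Derivations of (\ref{fac}), (\ref{step}) and (\ref{prodhat})}
The first identity in (\ref{fac}) follows from (B-1) and (C-2), and the second from (A-1).

For (\ref{step}), follow an undiagnosed subject of age $x$ for one year.
With probability $i_x$ we have $T_{L\to D}=1$, and then $T_{L\to E}-1$ has survival function $S_E(\cdot|x+1)$ by (C-1).
Otherwise $T_{L\to E}-1$ has survival function $R(\cdot|x+1)$.
Indeed, the age at diagnosis then has the same law as under $\Pb^0_{x+1}$ by (D-1), and so does $T_{D\to E}$ given that age by (C-1).
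Therefore
\[
R(u+1|x)=(1-i_x)R(u|x+1)+i_xS_E(u|x+1).
\]
Also $R(1|x)=1$, because $T_{L\to D}\ge1$ and $T_{D\to E}>0$.
Taking $x=a+k-1$ and $u=t-k$ gives (\ref{step}).

For the estimators, (\ref{fac}) and $\hat R(1|x)=1$ are part of the definition (\ref{rec}).
Since $f_1(x)=i_x$ and $f_{m+1}(x)=(1-i_x)f_m(x+1)$, separating the first term of the sum in (\ref{rec}) gives
\[
1-\hat R(u+1|x)=i_x\{1-\hat S_E(u|x+1)\}+(1-i_x)\{1-\hat R(u|x+1)\}.
\]
This is (\ref{step}) with hats, so (\ref{tel}) holds with hats at each step at which the recursion is defined.
Suppose that all $\hat G_k$ and $\hat\phi_k$ are defined and positive.
Starting from $\hat R_{t-1}=1$, each step then gives $\hat S_{P,k}=\hat G_k/\hat R_k>0$ and $\hat R_{k-1}=\hat\phi_k\hat R_k>0$.
Hence no division by zero occurs, and (\ref{prodhat}) holds.

\section*{B: Consistency of $\hat S_P(t|a)$}
For i.i.d.\ observations with independent censoring, the Kaplan-Meier estimator converges in probability to the survival function, uniformly up to the largest observed time (Wang, 1987).
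By (A-2) and (D-3), this gives $\hat S_O(u|x)\xrightarrow{P}S_O(u|x)>0$ for $x<a+t$ and $u\le\tau_x$.
The same holds for each $u>\tau_x$, because a least-squares line depends continuously on the $H$ values fitted, and the true values lie on the line in (D-3).

Dividing the population according to $X$ and $T_{D\to L}$, we obtain from (D-2) and (C-3)
\begin{equation}
\alpha_x=\sum_{s=1}^xw_{x,s},\qquad
S_L(u|x)=(1-\alpha_x)G(u|x)+\sum_{s=1}^xw_{x,s}S_O(u+s|x-s).\label{mix}
\end{equation}
These are (\ref{alpha}) and (\ref{G}) without hats.
Thus $\hat G_k$ is a fixed ratio of polynomials in finitely many values of $\hat S_O$, and $G_k$ is the same ratio at the true values.
There the denominator is $1-\alpha_{a+k}>0$.
By the continuous mapping theorem, $\hat G_k\xrightarrow{P}G_k>0$ and $\hat\phi_k\xrightarrow{P}\phi_k>0$.
So, by Appendix A, (\ref{prodhat}) holds with probability tending to one, and its right-hand side converges in probability to that of (\ref{prod}).
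This proves Theorem 1. \hfill$\square$

\section*{C: Proofs for Sections 3.3 and 3.4}
\subsection*{C.1. Theorem 2}
Assumption (C-3) was used only for the second identity in (\ref{mix}).
Under (C-3$'$) and (D-2),
\[
\Pb_x(X=1,\,T_{D\to L}=s,\,T_{L\to O}>u)=i_{x-s}(1-\alpha_{x-s})S_O(u+s|x-s),
\]
where both sides vanish if $w_{x,s}=0$.
That identity therefore holds with $i_{x-s}(1-\alpha_{x-s})$ in place of $w_{x,s}$.
This matches the modified (\ref{G}), and the rest of the proof is unchanged.

At $t=1$, the original and the modified estimators equal their respective versions of $\hat G(1|a)$.
By (\ref{alpha}) and (\ref{G}), their difference is (\ref{bias}) with hats, which converges in probability to (\ref{bias}).
The last assertion follows because the modified estimator is consistent. \hfill$\square$

\subsection*{C.2. Equations (\ref{int}) and (\ref{cont})}
Extend the subscript notation of Section 3.2 to real $s\in[0,t]$.
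The factorizations (\ref{fac}) hold as before.
Conditioning on $T_{L\to D}$ and using (C-1) gives
\[
1-R_s=\int_0^{t-s}(1-S_{E,s+v})\,dF_{a+s}(v).
\]
At $s=0$ this is (\ref{int}), by (\ref{fac}).
If diagnosis has intensity $\lambda_D$, multiplying by $Q(s)=1-F_a(s)>0$ gives
\[
Q(s)(1-R_s)=\int_s^tQ(v)\lambda_D(a+v)(1-S_{E,v})\,dv.
\]
Hence $R_s$ is absolutely continuous and $R_t=1$. Differentiating and using (\ref{fac}), we find that almost everywhere
\[
\frac{dR_s}{ds}=\lambda_D(a+s)(R_s-S_{E,s})=\lambda_D(a+s)\left(1-\frac{S_{O,s}}{G_s}\right)R_s.
\]
As $R_s\ge G_s>0$ on $[0,t]$, the function $\log R_s$ is also absolutely continuous.
Integrating its derivative and using $S_{P,0}=G_0/R_0$ gives (\ref{cont}). \hfill$\square$

\section*{References}
\begin{description}
\item[] Brinks, R., T\"onnies, T. and Hoyer, A. (2019). New ways of estimating excess mortality of chronic diseases from aggregated data: insights from the illness-death model. {\it BMC Public Health} {\bf 19}, doi:10.1186/s12889-019-7201-7.
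\item[] Ederer, F., Axtell, L. M. and Cutler, S. J. (1961). The relative survival rate: a statistical methodology. {\it National Cancer Institute Monograph} {\bf 6}, 101--121.
\item[] Ellison, L. F. (2014). Adjusting relative survival estimates for cancer mortality in the general population. {\it Health Reports} {\bf 25}(11).
\item[] Gill, R. D. and Johansen, S. (1990). A survey of product-integration with a view toward application in survival analysis. {\it Annals of Statistics} {\bf 18}, 1501--1555.
\item[] Keiding, N. (1991). Age-specific incidence and prevalence: a statistical perspective. {\it Journal of the Royal Statistical Society, Series A} {\bf 154}, 371--412.
\item[] Komukai, S., Hattori, S. and Rachet, B. (2023). On a fundamental problem in the analysis of cancer registry data. arXiv:2303.09141.
\item[] Perme, M. P., Stare, J. and Est\`eve, J. (2012). On estimation in relative survival. {\it Biometrics} {\bf 68}, 113--120.
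\item[] Talb\"ack, M. and Dickman, P. W. (2011). Estimating expected survival probabilities for relative survival analysis: exploring the impact of including cancer patient mortality in the calculations. {\it European Journal of Cancer} {\bf 47}, 2626--2632.
\item[] Wang, J.-G. (1987). A note on the uniform consistency of the Kaplan-Meier estimator. {\it Annals of Statistics} {\bf 15}, 1313--1316.
\end{description}

\end{document}
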